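\documentclass{elsart}
\usepackage{amsmath,amssymb}
\usepackage{url}

\def\K{\mathbb{K}}
\def\C{\mathbb{C}}
\def\cO{\mathcal{O}}
\def\M{\mathsf{M}}
\def\E{\mathsf{Expand}}
\def\D{\mathsf{Decomp}}
\def\Ev{\mathsf{Eval}}
\def\diag{\mathrm{diag}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}

\def\proof{\textsc{Proof.} }
\def\foorp{\hfill$\square$}

\begin{document}

\begin{frontmatter}
\title{Faster Exact and Approximate Conversion Algorithms for the Askey Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study conversions between the monomial basis and the orthogonal
polynomials of the Askey scheme (Wilson, Racah, Hahn, Meixner, \dots),
in characteristic zero and for non-degenerate parameters. Outside the
Jacobi, Laguerre and Hermite cases, the published algorithms use
$O(\M(n)\log n)$ operations, where $\M(n)$ is the cost of polynomial
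multiplication. We show that $O(\M(n))$ operations suffice to
approximate both conversions arbitrarily well, in the sense of border
complexity. The same holds for every Sheffer basis, and for the
composition and reversion of power series. When the field contains the
roots of unity used by the FFT, we also obtain exact conversions for
the Askey scheme in $O(n\log^{3/2}n)$ operations, without
precomputation. All bounds count field operations; they do not concern
numerical stability or bit complexity.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Let $\K$ be a field of characteristic zero, let $n\ge2$, and write
$(u)_k=u(u+1)\cdots(u+k-1)$. We say that a basis $(F_j)_{0\le j<n}$ of
the polynomials of degree less than $n$ is of \emph{Askey type} if
\begin{equation}\label{eq:askey}
F_j=\rho_j\sum_{k=0}^{j}\sigma_k\,C_{k,j}\,N_k,
\qquad N_k=\prod_{0\le l<k}\big(x-\xi(l)\big),
\end{equation}
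with the following data:
\begin{itemize}
\item non-zero scalars $\rho_j$ and $\sigma_k$;
\item a polynomial $\xi$ of degree at most two, which either is
constant or takes distinct values at $0,\dots,n-1$;
\item a matrix ${\bf C}=[C_{k,j}]_{0\le k,j<n}$, which is the identity
matrix, or $[(-j)_k]$, or $[(-j)_k(j+\gamma)_k]$ for some
$\gamma\in\K\setminus\{-1,\dots,-(2n-3)\}$.
\end{itemize}
The restriction on $\gamma$ says that $F_j$ has degree $j$. The
restriction on $\xi$ only matters in degree two, where it excludes
finitely many values of one parameter.

When ${\bf C}$ is the identity, we get Newton bases such as the falling
factorials. The other two choices give the hypergeometric definitions
of all families in the Askey scheme~\cite{KoSw96}, except for Hermite
polynomials:

\begin{center}
\begin{tabular}{c|l|l}
$\deg\xi$ & $C_{k,j}=(-j)_k$ & $C_{k,j}=(-j)_k(j+\gamma)_k$\\ \hline
$\le 0$ & Laguerre & Jacobi\\
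$1$ & Charlier, Meixner, Krawtchouk, & Hahn, continuous Hahn\\
    & Meixner--Pollaczek & \\
$2$ & dual Hahn, continuous dual Hahn & Racah, Wilson
\end{tabular}
\end{center}

In the last row, $x$ is the variable in which $F_j$ has degree $j$. For
instance, Wilson polynomials have $\xi(l)=-(a+l)^2$,
$\gamma=a+b+c+d-1$, $\rho_j=(a+b)_j(a+c)_j(a+d)_j$ and
$\sigma_k=1/(k!\,\rho_k)$. For each family of the table, the
$\rho_j,\sigma_k$ are obtained from the parameters in $O(n)$
operations. We call the parameters \emph{non-degenerate} when the
conditions above are met.

We also consider bases of \emph{Boas--Buck type}, defined by
\begin{equation}\label{eq:bb}
\sum_{j<n}F_j(x)\,t^j=v(t)\,\psi\big(x\,g(t)\big)\bmod t^n.
\end{equation}
Here $v,g$ and $\psi=\sum_i\psi_it^i$ are arbitrary power series such
that $g(0)=0$ and $v(0)g'(0)\psi_0\cdots\psi_{n-1}\ne0$. The case
$\psi=\exp$ gives, up to normalization, all Sheffer sequences, among
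them the Hermite polynomials.

In the two problems below, the data in~\eqref{eq:askey}
or~\eqref{eq:bb} are part of the input, and nothing is precomputed.

\medskip
\begin{description}
\item[Expansion Problem ($\E_n$).] From $\alpha_0,\dots,\alpha_{n-1}$
in $\K$, find the monomial coefficients of $A=\sum_{j<n}\alpha_jF_j$.
\item[Decomposition Problem ($\D_n$).] From the monomial coefficients
of $A$, find $\alpha_0,\dots,\alpha_{n-1}$.
\end{description}
\medskip

Let $\M(n)$ bound the number of operations needed to multiply
polynomials of degree less than $n$ over $\K$ and its extensions. We
assume that $\M(n)/n$ is non-decreasing and that $\M(2n)=O(\M(n))$.
Logarithms are in base two.

Besides exact algorithms, we use approximate ones, in the sense
introduced for matrix multiplication by Bini \emph{et
al.}~\cite{BiCaRoLo79}. Let $\varepsilon$ be an indeterminate, and let
$\cO\subset\K(\varepsilon)$ be the ring of rational functions with no
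pole at $0$. An algorithm solves a problem \emph{approximately} if it
computes in $\K(\varepsilon)$, at unit cost per operation, and returns
elements of $\cO$ whose values at $\varepsilon=0$ form the required
output. Over $\C$, such an algorithm can be run with any sufficiently
small number $\varepsilon\ne0$. Its error then tends to zero with
$\varepsilon$, while the number of operations stays the same.

\begin{Theorem}\label{Theo:approx}
Let $\K$ have characteristic zero. For every basis of Askey type or of
Boas--Buck type, Problems $\E_n$ and $\D_n$ can be solved approximately
in $O(\M(n))$ operations. The same holds for the computation of
$f(g)\bmod x^n$, where $f,g\in\K[[x]]$ and $g(0)=0$, and for that of
the compositional inverse of $g$ modulo $x^n$, when moreover
$g'(0)\ne0$.
\end{Theorem}

\begin{Theorem}\label{Theo:exact}
Let $\K$ have characteristic zero and contain primitive roots of unity
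of all orders $2^k$, available as constants. Take $\M(n)$ in
$O(n\log n)$. For every basis of Askey type, Problems $\E_n$ and $\D_n$
can be solved exactly in
$$O\big(\sqrt{n\,\M(n)}\,\log n\big)\subset O(n\log^{3/2}n)$$
operations in $\K$. The same holds for evaluation and interpolation, in
degree less than $n$, at $n$ distinct points in arithmetic progression.
\end{Theorem}

The cost $O(\M(n))$ is the natural limit: for falling factorials, a
constant number of conversions suffice to multiply polynomials (see the
end of Section~\ref{sec:conv}). We do not reach it with an exact
algorithm. The algorithms of Theorem~\ref{Theo:approx} go through
quantities of order $\varepsilon^{-(n-1)}$, so they are not meant for
fixed-precision arithmetic. Arbitrary three-term recurrences and the
$q$-analogue of the Askey scheme are not treated here.

\paragraph*{Previous work.}
Bostan, Salvy and Schost~\cite{BoSaSc10}, building
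on~\cite{DrHeRo97,PoStTa98}, solve both problems in $O(\M(n)\log n)$
operations for every family of orthogonal polynomials.
In~\cite{BoSaSc08}, they remove the logarithmic factor for the Jacobi,
Laguerre and Hermite families. That method needs a generating series
assembled from a short list of algebraic operations. As soon as an
exponential or a logarithm must be substituted, as for Charlier or
Meixner polynomials, its cost is again $O(\M(n)\log n)$.

This is also the known cost for falling factorials~\cite{Gerhard00},
and for evaluation and interpolation on an arithmetic progression,
whereas geometric progressions only take
$O(\M(n))$~\cite{AhStUl75,BoSc05}. For general composition, the bound
of Brent and Kung~\cite{BrKu78} was lowered to $O(\M(n)\log n)$ by
Kinoshita and Li~\cite{KiLi24}. We know of no smaller published bound
for composition, even for approximate algorithms in the above sense.
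For the related problem of Chinese remaindering with fixed moduli, van
der Hoeven~\cite{Hoeven16} saves a factor $\log\log n$ by reusing
Fourier transforms.

Numerical methods, such as those of~\cite{Tygert06,ToWeOl18} for
orthogonal polynomials and of~\cite{Ritzmann86} for composition, answer
a different question. They work in finite precision, and their cost
grows with the accuracy.

Finally, it was recently shown that over $\C$ one may take
$\M(n)=O(n\log^{1-\delta}n)$ for a small
$\delta>0$~\cite{OpenAI26,YaLi26}. The earlier conversion bounds then
become $O(n\log^{2-\delta}n)$. Ours become $O(n\log^{1-\delta}n)$ for
approximate conversions and $O(n\log^{(3-\delta)/2}n)$ for exact ones.

\paragraph*{Main ideas.}
The proofs rest on $(i)$ a deformation of composition, $(ii)$ an
evaluation tree traversed mostly in the Fourier domain, and $(iii)$ a
reduction of the Askey scheme to evaluation at consecutive integers.

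An arithmetic progression is the limit of the points $(q^l-1)/(q-1)$ as
$q\to1$, which suggests deforming the problem. In
Section~\ref{sec:comp}, we do so for arbitrary compositions. The series
$f(g)$ is obtained by applying $f(X)$ to $1$, where $X$ is
multiplication by $g$. We add to $X$ a derivation of size
$\varepsilon$. The new operator is conjugate to multiplication by $x$,
through one series product and one diagonal scaling, and $f(X)$ is then
easy to apply. The resulting identity is a differential counterpart of
Garsia's formulas for $q$-composition~\cite{Garsia81}. A similar limit,
for series reversion, underlies finite free probability~\cite{Marcus21}.

Section~\ref{sec:eval} deals with exact evaluation. We replace the
remainders of the usual subproduct tree by Graeffe steps. As in the
algorithm of Bostan and Mori~\cite{BoMo21}, such a step takes linear
time on values at roots of unity. It does not quite halve the degree,
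but with $r$ times as many values as necessary, $r$ levels can be
crossed between two Fourier transforms. The multipliers are expensive
to compute. For consecutive integers, however, all subtrees of a given
height are translates of one another, so the multipliers of one small
subtree serve for all of them.

Section~\ref{sec:conv} gives the reduction. As in~\cite{BoSaSc10},
the inverse map is obtained from the transposed one.

\section{Composition Problem}\label{sec:comp}

We use freely that the following operations cost $O(\M(n))$ in size
$n$: Euclidean division, quotients and exponentials of power
series~\cite{GaGe99,Brent76}, the Taylor shift
$A(x)\mapsto A(x+a)$~\cite{AhStUl75}, and the discrete Fourier
transform and its inverse when the roots of unity are
available~\cite{Bluestein70}.

Each of our algorithms first computes some scalars that do not depend
on the vector to be converted. It then acts on this vector by linear
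operations and by products with fixed polynomials. By the transposition
principle~\cite[Th.~13.20]{BuClSh97}, made explicit in~\cite{BoLeSc03},
the transposed map has the same cost up to a constant factor. Unless
stated otherwise, costs include the computation of the scalars.

A matrix ${\bf A}_\varepsilon$ \emph{approximates} a matrix ${\bf A}$
over $\K$ if its entries are in $\cO$ and its value at $\varepsilon=0$
is ${\bf A}$. Evaluation at $0$ is a ring homomorphism $\cO\to\K$, and
elements with non-zero value are units. Hence this relation is
compatible with products and transposition, and with inversion when
${\bf A}$ is invertible.

\paragraph*{Deformed composition.}
Let $g=g_1x+g_2x^2+\cdots$ be in $\K[[x]]$, and let ${\bf G}$ be the
$n\times n$ matrix of the map $f\mapsto f(g)\bmod x^n$.

\begin{Proposition}\label{prop:comp}
There is an invertible matrix ${\bf G}_\varepsilon$ over
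$\K(\varepsilon)$ that approximates ${\bf G}$, and such that
${\bf G}_\varepsilon$, its inverse and their transposes can be applied
to a vector in $O(\M(n))$ operations.
\end{Proposition}

\proof Truncating $g$ modulo $x^n$ does not change ${\bf G}$, so we
assume that $\deg g<n$. Define two linear operators on
$\K(\varepsilon)[[x]]$ by
$$X(u)=g\,u+\varepsilon x\,(xu)',\qquad
Y(u)=g_1x\,u+\varepsilon x\,(xu)'.$$
By induction on $k$, the series $X^k(1)$ has coefficients in
$\K[\varepsilon]$ and reduces to $g^k$ at $\varepsilon=0$. Therefore
the matrix ${\bf G}_\varepsilon$ of the map
$$f=\sum_{k<n}f_kx^k\ \mapsto\ \sum_{k<n}f_kX^k(1)\bmod x^n$$
approximates ${\bf G}$. It remains to factor it.

First, let
\begin{equation}\label{eq:E}
E=\exp\Big(\frac1\varepsilon\sum_{i\ge2}\frac{g_i}{i-1}\,x^{i-1}\Big).
\end{equation}
This series satisfies $E(0)=1$ and $\varepsilon x^2E'=(g-g_1x)E$. For
every $u$, we deduce that
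\begin{equation}\label{eq:conj1}
Y(Eu)=g_1xEu+\varepsilon x^2E'u+\varepsilon xE\,(xu)'=E\,X(u).
\end{equation}

Next, let $w_j=\prod_{i=1}^{j}(g_1+i\varepsilon)$. It is non-zero,
since $\K$ has characteristic zero. Let $W$ be the operator that
multiplies the coefficient of $x^j$ by $w_j$. From
$Y(x^j)=(g_1+(j+1)\varepsilon)\,x^{j+1}$, we get
\begin{equation}\label{eq:conj2}
Y(W(u))=W(xu).
\end{equation}

Put $H=W^{-1}(E)$, so that $H(0)=1$. Equations~\eqref{eq:conj1}
and~\eqref{eq:conj2} give $E\,X^k(1)=Y^k(E)=W(x^kH)$ for all $k$. By
linearity, modulo $x^n$,
\begin{equation}\label{eq:main}
{\bf G}_\varepsilon f=\frac{W(fH)}{E},\qquad\text{and thus}\qquad
{\bf G}_\varepsilon^{-1}u=\frac{W^{-1}(Eu)}{H}.
\end{equation}
The series $E,H$ modulo $x^n$ and the scalars $w_0,\dots,w_{n-1}$ are
computed in $O(\M(n))$ operations. Each map in~\eqref{eq:main} is then
a product of two triangular Toeplitz matrices and a diagonal one, and
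so is its transpose. \foorp

\begin{figure}[t]
\begin{center}\fbox{\begin{minipage}{10cm}
\begin{center}$\underline{\mathsf{Compose}(f,g,n)}$\end{center}
\textbf{Input:} $f,g$ of degree less than $n$, with $g(0)=0$\\
\textbf{Output:} a polynomial whose value at $\varepsilon=0$ is
$f(g)\bmod x^n$
\begin{tabbing}
$E\leftarrow\exp\big(\varepsilon^{-1}\sum_{i\ge2}g_ix^{i-1}/(i-1)\big)\bmod x^n$\\[1mm]
$w_0\leftarrow1$ and $w_j\leftarrow(g_1+j\varepsilon)\,w_{j-1}$ for $1\le j<n$\\[1mm]
$H\leftarrow\sum_{j<n}(E_j/w_j)\,x^j$\\[1mm]
$U\leftarrow fH\bmod x^n$\\[1mm]
{\bf return} $\big(\sum_{j<n}w_jU_jx^j\big)/E\bmod x^n$
\end{tabbing}
\end{minipage}}\end{center}
\caption{Approximate composition}\label{algo:comp}
\end{figure}

\medskip
The algorithm is displayed in Figure~\ref{algo:comp}. To see the poles
cancel, take $n=3$, $f=x$ and $g=x+x^2$. Then $E=e^{x/\varepsilon}$,
and the output is
$$\Big((1+\varepsilon)x+\frac{1+2\varepsilon}{\varepsilon}\,x^2\Big)
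\Big(1-\frac x\varepsilon\Big)\equiv(1+\varepsilon)x+x^2\mod x^3.$$

\section{Evaluation Problem}\label{sec:eval}

Problem $\Ev_n$ asks for $A(1),\dots,A(n)$, given $A$ of degree less
than $n$.

\begin{Proposition}\label{prop:eval}
The matrix of $\Ev_n$ is approximated by a matrix that can be applied
to a vector in $O(\M(n))$ operations. Under the assumptions of
Theorem~\ref{Theo:exact}, Problem $\Ev_n$ can be solved exactly in
$O(\sqrt{n\M(n)}\,\log n)$ operations.
\end{Proposition}

The proof occupies the rest of this section.

\paragraph*{Approximate evaluation.}
The transpose of $\Ev_n$ maps $(c_1,\dots,c_n)$ to the sums
$s_i=\sum_ac_aa^i$, for $i<n$. They satisfy
$$\sum_{i<n}s_i\frac{x^i}{i!}=e^x\,B(e^x-1)\bmod x^n,
\qquad B(y)=\sum_{a=1}^nc_a(1+y)^{a-1}.$$
The polynomial $B$ is obtained by a Taylor shift. Applying
Proposition~\ref{prop:comp} with $g=e^x-1$, and transposing, proves the
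first assertion.

\paragraph*{Graeffe steps.}
{}From now until the end of the section, the assumptions of
Theorem~\ref{Theo:exact} hold. For $h$ a power of two, $\mu_h$ is the
group of $h$-th roots of unity.

Let $T$ be a finite set of positive integers, and let
$P_T=\prod_{a\in T}(x-a)$. For $B\in\K[x]$, define the polynomial
$\Gamma_T(B)$ by
\begin{equation}\label{eq:graeffe}
\Gamma_T(B)(x^2)=B(x)\,P_T(-x)+B(-x)\,P_T(x).
\end{equation}
Three facts follow from this definition.
\begin{itemize}
\item[(a)] For $a\in T$, we have $\Gamma_T(B)(a^2)=P_T(-a)\,B(a)$, and
$P_T(-a)\ne0$ because the elements of $T$ are positive.
\item[(b)] The degree of $\Gamma_T(B)$ is at most $(\deg B+|T|)/2$.
\item[(c)] Given the values of $B$ and $P_T$ on $\mu_{2h}$, the values
of $\Gamma_T(B)$ on $\mu_h$ are obtained in $3h$ operations.
\end{itemize}
A \emph{Graeffe step} replaces the pair $(T,B)$ by
$(\{a^2\mid a\in T\},\Gamma_T(B))$. The new set again consists of $|T|$
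distinct positive integers.

\begin{Lemma}\label{lem:fixed}
Let $m\ge2$ and $r$ be powers of two, and let $S$ be a set of $m$
positive integers. After $O(m\log^3m)$ operations that depend only on
$S$ and $r$, any polynomial $A$ of degree less than $m$ can be
evaluated on $S$ in
$$O\big((\M(m)/r+rm)\log m\big)$$
operations.
\end{Lemma}

\begin{figure}[t]
\begin{center}\fbox{\begin{minipage}{11cm}
\begin{center}$\underline{\mathsf{Split}(S,A,r)}$\end{center}
\textbf{Input:} $S$ of size $m\ge r2^r$, and $A$ of degree less than $m$\\
\textbf{Output:} $r2^r$ pairs $(T,B)$, with $\deg B<|T|=m/(r2^r)$
\begin{tabbing}
\quad\=\quad\=\kill
evaluate $A$ on $\mu_{4m}$\\[1mm]
cut $S$ into $r$ sets $T$ of equal size, and form the pairs $(T,A)$\\[1mm]
{\bf for} $\ell=1,\dots,r+\log r$ {\bf do}\\[1mm]
\> apply a Graeffe step to every pair, using (c) with $h=4m/2^\ell$\\[1mm]
\> {\bf if} $\ell\le r$, replace every pair $(T,B)$ by $(T',B)$ and $(T'',B)$,\\
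\>\> where $T',T''$ are the two halves of $T$\\[1mm]
interpolate every $B$ from its values\\[1mm]
{\bf return} the pairs $(T,B\bmod P_T)$
\end{tabbing}
\end{minipage}}\end{center}
\caption{One stage of exact evaluation}\label{algo:split}
\end{figure}

\proof Suppose first that $m\ge r2^r$, and set $L=r+\log r$ and
$m'=m/2^L$. We run the algorithm of Figure~\ref{algo:split}. After step
$\ell$ of its loop, each polynomial $B$ is represented only by its
values on $\mu_{4m/2^\ell}$.

At that point, each $a\in S$ corresponds to the element $a^{2^\ell}$ of
exactly one set $T$. By~(a), the associated polynomial satisfies
\begin{equation}\label{eq:inv}
B(a^{2^\ell})=c_{a,\ell}\,A(a),
\end{equation}
for a non-zero scalar $c_{a,\ell}$ independent of $A$. The final
reduction modulo $P_T$ preserves this identity.

We check that the interpolation is correct. Let $D_\ell$ be $2^\ell$
times the largest degree of a polynomial $B$ after step $\ell$, so that
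$D_0<m$. By~(b), we have $D_\ell\le D_{\ell-1}+2^{\ell-1}|T|$, where
$|T|$ is the common size of the sets at the start of step $\ell$.
\begin{itemize}
\item For $\ell\le r$, this size is $m/(r2^{\ell-1})$. Each of these
$r$ steps adds at most $m/r$, for a total of at most $m$.
\item For $\ell=r+i$, with $1\le i\le\log r$, this size is $m'$. The
step adds at most $2^{i-1}m/r$, for a total less than $m$.
\end{itemize}
Thus $D_L<3m$. The final polynomials have degree less than $3m'$, and
their values on $\mu_{4m'}$ determine them.

We turn to the cost, assuming that the $P_T$ and their values are
known. At the start of step $\ell$, there are at most $r2^{\ell-1}$
pairs, with $4m/2^{\ell-1}$ values each. By~(c), the step costs
$O(rm)$, and there are $L\le2r$ steps. The initial transform costs
$O(\M(m))$. The interpolations and reductions cost $O(2^L\M(m'))$,
which is in $O(\M(m))$. One stage therefore costs $O(\M(m)+r^2m)$.

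We apply the same procedure to each output pair, and so on, until the
sets have some size $m_0<r2^r$; if $m<r2^r$, no stage is run and
$m_0=m$. There are at most $(\log m)/r$ rounds. Since $\M(n)/n$ is
non-decreasing, each round costs $O(\M(m)+r^2m)$ over all pairs. The
remaining evaluations use the classical subproduct
tree~\cite[Chap.~10]{GaGe99}. They cost $O(m\log^2m_0)$ in total, which
is in $O(rm\log m)$. By~\eqref{eq:inv}, we obtain values $c_aA(a)$, for
non-zero scalars $c_a$ independent of $A$, and we divide by these.

It remains to count the operations independent of $A$. A round of $L$
steps divides the size of the sets by $2^L$, so there are at most
$\log m$ steps in all, and $r\le\log m$ if there is one. For each step,
squaring the points and computing all the $P_T$ by subproduct trees
takes $O(m\log^2m)$ operations; so does computing the moduli at the end
of a round. Evaluating the $P_T$ at the at most $4rm$ required points
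takes $O(rm\log m)$ operations per step. Finally, the $c_a$ are
obtained by running the algorithm on $A=1$. The total is
$O(m\log^3m)$. \foorp

\paragraph*{Exact evaluation.}
By padding, we may assume that $n$ is a power of two, larger than any
fixed constant. Let $\Pi_s=(x-1)\cdots(x-s)$. The relation
$\Pi_{2s}(x)=\Pi_s(x)\,\Pi_s(x-s)$ gives all the $\Pi_s$, for $s\le n$
a power of two, in $O(\M(n))$ operations.

For $A$ of degree less than $2s$, the values of $A$ at $1,\dots,2s$ are
the values at $1,\dots,s$ of the two polynomials
$$A(x)\bmod\Pi_s\qquad\text{and}\qquad A(x+s)\bmod\Pi_s.$$
This reduces $\Ev_{2s}$ to two instances of $\Ev_s$, on the \emph{same}
points, in $O(\M(s))$ operations.

Let $m$ be the largest power of two not exceeding $n/\log^2n$. After
$O(\log\log n)$ rounds of this reduction, which cost
$O(\M(n)\log\log n)$, we are left with $n/m$ instances of $\Ev_m$. Let
$r$ be the least power of two such that $r^2\ge\M(n)/n$. We apply
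Lemma~\ref{lem:fixed} with $S=\{1,\dots,m\}$. Its preliminary part is
run only once, at cost $O(m\log^3m)\subset O(n\log n)$. Since
$\M(m)\le r^2m$, the $n/m$ evaluations cost $O(rn\log n)$ altogether.

Finally, $r$ is in $O(\sqrt{\log n})$, so
$\M(n)\log\log n\le r^2n\log\log n$ is also in $O(rn\log n)$. The total
cost is $O(rn\log n)=O(\sqrt{n\M(n)}\,\log n)$, which completes the
proof of Proposition~\ref{prop:eval}.

\section{Expansion and Decomposition Problems}\label{sec:conv}

Let ${\bf F}$ and ${\bf N}$ be the $n\times n$ matrices whose columns
hold the monomial coefficients of the $F_j$ and of the $N_k$. Problems
$\E_n$ and $\D_n$ consist in applying ${\bf F}$ and ${\bf F}^{-1}$ to a
vector, and Equation~\eqref{eq:askey} reads
\begin{equation}\label{eq:fact}
{\bf F}={\bf N}\ \diag(\sigma_k)\ {\bf C}\ \diag(\rho_j).
\end{equation}
The factor ${\bf C}$ is essentially a Laguerre or Jacobi conversion, so
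the next lemma is a form of a result of~\cite{BoSaSc08}. We give the
derivation in order to cover all admissible $\gamma$.

\begin{Lemma}\label{lem:C}
For each of the three choices of ${\bf C}$, the matrices ${\bf C}$,
${\bf C}^{-1}$ and their transposes can be applied exactly in
$O(\M(n))$ operations.
\end{Lemma}

\proof It is enough to treat ${\bf C}^t$ and its inverse. If
$C_{k,j}=(-j)_k$, then
\begin{equation}\label{eq:C1}
\sum_{j\ge0}C_{k,j}\frac{t^j}{j!}=(-t)^ke^t.
\end{equation}
Up to diagonal factors, ${\bf C}^t$ is thus multiplication by $e^t$
modulo $t^n$.

Now let $C_{k,j}=(-j)_k(j+\gamma)_k$. Row $0$ of ${\bf C}$ is
$(1,\dots,1)$ and column $0$ is $(1,0,\dots,0)^t$. At the price of
$O(n)$ operations, we may therefore restrict to indices $j,k\ge1$. For
$j\ge k\ge1$, we have
$$(\gamma+1)_{j-1}(j+\gamma)_k=(\gamma+1)_{j+k-1}
=(\gamma+1)_{2k-1}(\gamma+2k)_{j-k},$$
and the binomial theorem yields
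$$\sum_{j\ge1}C_{k,j}\frac{(\gamma+1)_{j-1}}{j!}\,t^j
=(\gamma+1)_{2k-1}\,(1-t)^{-\gamma}\Big(\frac{-t}{(1-t)^2}\Big)^k.$$
By the assumption on $\gamma$, the factors $(\gamma+1)_{j-1}$ and
$(\gamma+1)_{2k-1}$ are non-zero for $j,k<n$. Up to invertible diagonal
factors, the restriction of ${\bf C}^t$ is thus composition with
$-t/(1-t)^2$, followed by multiplication by $(1-t)^{-\gamma}$, on
series modulo $t^n$ without constant term. Composition with
$2t/(1+t)^2$ modulo $t^n$, and the inverse of this linear map, cost
$O(\M(n))$ by~\cite[\S2.3, Th.~1 and~2]{BoSaSc08}. Rescaling gives the
result. \foorp

\medskip
Suppose now that $\xi$ is not constant. Write $\xi_j=\xi(j)$, and let
${\bf V}$ be the matrix of the map
$A\mapsto(A(\xi_0),\dots,A(\xi_{n-1}))$. The reduction of interpolation
to evaluation in the next proof is classical; see~\cite{BoSc04}.

\begin{Lemma}\label{lem:V}
The matrices ${\bf V}$ and ${\bf V}^{-1}$ are approximated by matrices
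that can be applied in $O(\M(n))$ operations. Under the assumptions of
Theorem~\ref{Theo:exact}, they can be applied exactly in
$O(\sqrt{n\M(n)}\,\log n)$ operations.
\end{Lemma}

\proof The polynomial $A(\xi(y-1))$ has degree less than $2n$. After
completing the square if $\deg\xi=2$, it is obtained from $A$ by Taylor
shifts, a scaling and the substitution $y\mapsto y^2$, in $O(\M(n))$
operations. Its values at $1,\dots,n$ are the $A(\xi_j)$.
Proposition~\ref{prop:eval} thus gives both claims for ${\bf V}$, and
by transposition for ${\bf V}^t$.

For the inverse, let $P=\prod_{j<n}(x-\xi_j)$ and
$Q=\prod_{j<n}(1-\xi_jx)=\sum_iQ_ix^i$. The vector
$(p_i)_{i<n}={\bf V}^t(1,\dots,1)^t$ holds the power sums of the
$\xi_j$, and
$$Q=\exp\Big(-\sum_{1\le i<n}\frac{p_i}{i}x^i\Big)\bmod x^n,\qquad
P'=\sum_{i<n}(n-i)\,Q_i\,x^{n-1-i}.$$
One application of ${\bf V}$ then gives the non-zero scalars
$d_j=P'(\xi_j)$. For $A$ of degree less than $n$, Lagrange's formula
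reads
$$x^{n-1}A(1/x)=Q(x)\sum_{j<n}\frac{A(\xi_j)/d_j}{1-\xi_jx}\bmod x^n.$$
The first $n$ coefficients of the sum are obtained by applying
${\bf V}^t$ to the vector $(A(\xi_j)/d_j)_j$. Altogether,
${\bf V}^{-1}$ takes three applications of ${\bf V}$ or ${\bf V}^t$ and
$O(\M(n))$ further operations.

In the approximate case, we perform the same steps with a matrix that
approximates ${\bf V}$. The computed $p_i$, $Q_i$ and $d_j$ lie in
$\cO$ and have the correct values at $0$. In particular, the $d_j$ are
units of $\cO$. The resulting matrix therefore approximates
${\bf V}^{-1}$. \foorp

\paragraph*{Proof of Theorems~\ref{Theo:approx} and~\ref{Theo:exact}.}
Consider first a basis of Askey type. By~\eqref{eq:fact} and
Lemma~\ref{lem:C}, it suffices to apply ${\bf N}$ and ${\bf N}^{-1}$.
If $\xi$ is constant, these are Taylor shifts.

Otherwise, $\xi(y)-\xi(0)$ is $\kappa y$ or $\kappa y(y+c)$, with
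$\kappa\ne0$. Accordingly, $\xi_j-\xi_l$ is $\kappa(j-l)$ or
$\kappa(j-l)(j+l+c)$, and
$$N_k(\xi_j)=(-\kappa)^k(-j)_k\qquad\text{or}\qquad
N_k(\xi_j)=(-\kappa)^k(-j)_k(j+c)_k.$$
In the second case, the $\xi_j$ being distinct means precisely that
$c\notin\{-1,\dots,-(2n-3)\}$. In both cases,
\begin{equation}\label{eq:VN}
{\bf V}\,{\bf N}=\widetilde{\bf C}^t\,\diag\big((-\kappa)^k\big),
\end{equation}
where $\widetilde{\bf C}$ is one of the matrices of Lemma~\ref{lem:C}.
Up to $O(\M(n))$ exact operations, ${\bf N}$ thus reduces to
${\bf V}^{-1}$, and ${\bf N}^{-1}$ to ${\bf V}$. Lemma~\ref{lem:V}
gives both theorems for bases of Askey type. With $\deg\xi=1$, it also
gives the last assertion of Theorem~\ref{Theo:exact}.

For a basis of Boas--Buck type, Equation~\eqref{eq:bb} says that row
$i$ of ${\bf F}$ holds the coefficients of $\psi_i\,v\,g^i\bmod t^n$.
Hence ${\bf F}^t={\bf T}\,{\bf G}\,\diag(\psi_i)$, where ${\bf T}$ is
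multiplication by $v$ modulo $t^n$. All three factors are invertible.
Replacing ${\bf G}$ by the matrix ${\bf G}_\varepsilon$ of
Proposition~\ref{prop:comp} gives approximations of ${\bf F}$ and
${\bf F}^{-1}$ of cost $O(\M(n))$.

Finally, $f(g)\bmod x^n$ is ${\bf G}f$, and when $g'(0)\ne0$, the
compositional inverse of $g$ modulo $x^n$ is ${\bf G}^{-1}x$. Both are
approximated by~\eqref{eq:main}. \foorp

\paragraph*{From conversions to multiplication.}
We close with the converse mentioned in the introduction. The falling
factorials $N_k=x(x-1)\cdots(x-k+1)$ satisfy
$N_k(x+1)=N_k(x)+kN_{k-1}(x)$. One decomposition, one expansion and
$O(n)$ further operations therefore perform the shift
$A(x)\mapsto A(x+1)$. Up to diagonal factors and a reversal of indices,
this shift is multiplication by $e^t$ modulo $t^n$, and changing $t$
into $-t$ gives its inverse. By~\eqref{eq:C1} and~\eqref{eq:VN}, we can
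then evaluate and interpolate at $0,\dots,n-1$. Two polynomials of
degree less than $n/2$ are thus multiplied using a constant number of
conversions and $O(n)$ operations. An exact algorithm of cost
$o(\M(n))$ for both conversions would consequently improve on $\M$
itself.

\begin{thebibliography}{99}

\bibitem{AhStUl75} A.~V. Aho, K.~Steiglitz, and J.~D. Ullman.
Evaluating polynomials at fixed sets of points.
\emph{SIAM J. Comput.}, 4:533--539, 1975.

\bibitem{BiCaRoLo79} D.~Bini, M.~Capovani, F.~Romani, and G.~Lotti.
$O(n^{2.7799})$ complexity for $n\times n$ approximate matrix
multiplication. \emph{Inform. Process. Lett.}, 8:234--235, 1979.

\bibitem{Bluestein70} L.~I. Bluestein. A linear filtering approach to
the computation of discrete Fourier transform.
\emph{IEEE Trans. Audio Electroacoust.}, 18:451--455, 1970.

\bibitem{BoLeSc03} A.~Bostan, G.~Lecerf, and \'E.~Schost. Tellegen's
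principle into practice. In \emph{ISSAC'03}, pages 37--44. ACM, 2003.

\bibitem{BoMo21} A.~Bostan and R.~Mori. A simple and fast algorithm for
computing the $N$-th term of a linearly recurrent sequence. In
\emph{SOSA'21}, pages 118--132. SIAM, 2021.

\bibitem{BoSaSc08} A.~Bostan, B.~Salvy, and \'E.~Schost. Power series
composition and change of basis. In \emph{ISSAC'08}, pages 269--276.
ACM, 2008. arXiv:0804.2337.

\bibitem{BoSaSc10} A.~Bostan, B.~Salvy, and \'E.~Schost. Fast
conversion algorithms for orthogonal polynomials.
\emph{Linear Algebra Appl.}, 432:249--258, 2010. arXiv:0804.2373.

\bibitem{BoSc04} A.~Bostan and \'E.~Schost. On the complexities of
multipoint evaluation and interpolation.
\emph{Theoret. Comput. Sci.}, 329:223--235, 2004.

\bibitem{BoSc05} A.~Bostan and \'E.~Schost. Polynomial evaluation and
interpolation on special sets of points.
\emph{J. Complexity}, 21:420--446, 2005.

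\bibitem{Brent76} R.~P. Brent. Multiple-precision zero-finding methods
and the complexity of elementary function evaluation. In
\emph{Analytic Computational Complexity}, pages 151--176. Academic
Press, 1976.

\bibitem{BrKu78} R.~P. Brent and H.~T. Kung. Fast algorithms for
manipulating formal power series. \emph{J. ACM}, 25:581--595, 1978.

\bibitem{BuClSh97} P.~B\"urgisser, M.~Clausen, and M.~A. Shokrollahi.
\emph{Algebraic Complexity Theory}. Springer, 1997.

\bibitem{DrHeRo97} J.~R. Driscoll, D.~M. Healy, Jr., and D.~N.
Rockmore. Fast discrete polynomial transforms with applications to data
analysis for distance transitive graphs.
\emph{SIAM J. Comput.}, 26:1066--1099, 1997.

\bibitem{Garsia81} A.~M. Garsia. A $q$-analogue of the Lagrange
inversion formula. \emph{Houston J. Math.}, 7:205--237, 1981.

\bibitem{GaGe99} J.~von~zur Gathen and J.~Gerhard.
\emph{Modern Computer Algebra}. Cambridge University Press, 1999.

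\bibitem{Gerhard00} J.~Gerhard. Modular algorithms for polynomial basis
conversion and greatest factorial factorization. In \emph{RWCA'00},
pages 125--141, 2000.

\bibitem{Hoeven16} J.~van~der Hoeven. Faster Chinese remaindering.
Technical report, HAL, 2016.

\bibitem{KiLi24} Y.~Kinoshita and B.~Li. Power series composition in
near-linear time. In \emph{FOCS'24}. IEEE, 2024.

\bibitem{KoSw96} R.~Koekoek and R.~F. Swarttouw. The Askey-scheme of
hypergeometric orthogonal polynomials and its $q$-analogue.
arXiv:math/9602214, 1996.

\bibitem{Marcus21} A.~W. Marcus. Polynomial convolutions and (finite)
free probability. arXiv:2108.07054, 2021.

\bibitem{OpenAI26} OpenAI. An explicit power saving for the exact
discrete Fourier transform. Preprint, \url{github.com/openai/math},
2026.

\bibitem{PoStTa98} D.~Potts, G.~Steidl, and M.~Tasche. Fast algorithms
for discrete polynomial transforms.
\emph{Math. Comp.}, 67:1577--1590, 1998.

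\bibitem{Ritzmann86} P.~Ritzmann. A fast numerical algorithm for the
composition of power series with complex coefficients.
\emph{Theoret. Comput. Sci.}, 44:1--16, 1986.

\bibitem{ToWeOl18} A.~Townsend, M.~Webb, and S.~Olver. Fast polynomial
transforms based on Toeplitz and Hankel matrices.
\emph{Math. Comp.}, 87:1913--1934, 2018.

\bibitem{Tygert06} M.~Tygert. Recurrence relations and fast algorithms.
arXiv:cs/0609081, 2006.

\bibitem{YaLi26} Z.~Yao and S.~Liu. A numerical refinement of an exact
discrete Fourier transform bound. arXiv:2611.01257, 2026.

\end{thebibliography}

\end{document}
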